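# Learning by Trace Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A student who learns by distances sees only the approximate distances from its hypotheses to the target. When hypotheses are sets and the distance is the probability of error, this is known to be exponentially weaker than seeing examples. We show that the gap disappears when hypotheses may be *subspaces* and the distance is measured in the trace norm. The concepts, and the distances between them, stay as they were.

Every class that can be PAC-learned under a fixed distribution from $s$ examples can be learned from $s+1$ trace distances of inverse polynomial precision. The counting lower bound of Ben-David, Itai and Kushilevitz is attained by every concept class, up to constant factors in the number of queries and in the accuracy. We obtain a similar characterization when the distribution is unknown.

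The main tool is geometric. Every Boolean function on the $k$-dimensional cube is, after a shift and a rescaling by $\Theta(k^2)$, the trace distance to a fixed subspace, and this scale is optimal. We also determine which spectral losses have this learning power: exactly those that are not smooth. In particular, the Schatten $p$-distance has it if and only if $p$ is not an even integer.

## 1 Introduction

A learner is often told how good its current guess is, and nothing else. Ben-David, Itai and Kushilevitz [3] modeled this situation as *learning by distances* (LBD). The concept class is a subset of a metric space, the student names points of the space, and the teacher returns their distances to the target up to an error $\gamma$. They showed that a class of $\varepsilon$-capacity $N$ and bounded diameter needs between about $\log N/\log(1/\gamma)$ and $N$ queries. They concluded that, for a fixed distribution, whatever can be learned from examples can be learned from distances.

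That conclusion ignores the cost, and later work found the cost to be exponential. For a fixed distribution, asking for the error of a hypothesis is equivalent to asking a statistical query [7, 12]. Parity functions therefore need exponentially many queries at inverse polynomial precision [17, 5]. More generally, the obstacle is a large set of nearly equidistant concepts [24]. Real-valued hypotheses with other pointwise losses do not go beyond statistical queries [13]. If the distribution is unknown, even conjunctions need superpolynomial resources [14].

The model of [3] has two ingredients, however: the concept class and the space around it. We show that these lower bounds come from the second ingredient, and that one standard enlargement of the space removes them for all classes at once.

Imagine an engineer who has to imitate a source. The source emits a *single* labeled example, together with noise that does not depend on the target. She builds a device and is told how well the best test distinguishes it from the source. If the device is classical, she is told a total variation distance, which is a statistical query in disguise. If the device is quantum, she is told a trace distance. The source is equally classical in both cases, and measuring it yields only one example. Nevertheless, one trace distance can reveal the expectation of *any* function of $k$ independent labeled examples, at a cost of a factor $O(k^2)$ in precision.

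It follows that any $N$ concepts can be learned from $\lceil\log_2N\rceil$ trace distances, with precision polynomial in $\varepsilon/\log N$. The student need not know the distribution, and the target need not belong to the class. A randomized, non-adaptive student needs only $O(1+\log N/\log(1/\gamma))$ queries. Applied to an $\varepsilon$-approximation, this matches the lower bound of [3] for every class, so no other surrounding space does substantially better.

We also identify the cause. Every spectral loss that we consider agrees with the probability of error on ordinary hypotheses. We prove that such a loss makes all classes learnable with polynomial resources exactly when it is not infinitely differentiable. The trace distance and the fidelity have this power, while the Hilbert–Schmidt distance does not.

Several earlier ideas enter the proof.

- Queries about $k$ examples were studied by Blum, Kalai and Wasserman [6] and by Feldman and Ghazi [16]. There the student is given an oracle for such queries. Here they must be extracted from one fixed norm.
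- Lemma 2 restates constructions of Potechin [22] and of Cook and Mertz [10] for computing with memory that cannot be initialized.
- Products around a cycle have been detected through Schatten norms by de la Salle [23] and by Li and Woodruff [19]. Even exponents are exceptional in both works. Cade and Montanaro [9] relate Schatten norms to computing with one clean qubit.
- The selection rule in Theorem 4 uses exponential shifts as in [20], and is close to replicable learning of finite classes [8].

The new results are the exact representation of arbitrary functions as distances at the optimal scale, and the characterizations of learning that follow from it. Lower bounds for quantum statistical queries and for losses that are linear in the target state [1, 21] do not apply to the trace distance, as Example 2 shows.

Our general theorems bound the number of queries and their precision. They do not give polynomial running time, although we obtain it for parities and for DNF formulas. We also show that the precision must be polynomially small, but we do not determine the best exponent.

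Sections 2 and 3 define the space and prove the representation theorem. Section 4 contains the learning algorithms, the lower bounds and the characterization of losses. Section 5 compares the model with PAC learning.

## 2 Preliminaries

Let $P$ be a probability distribution on a measurable space $\mathcal Y$. A *concept* is a measurable function $t:\mathcal Y\to\{\pm1\}$, and $d_P(t,c)=P(t\ne c)$. A set of concepts is an *$\varepsilon$-approximation* of a class $\mathcal C$ if every member of $\mathcal C$ is within $\varepsilon$ of one of its members. The least size of such a set is $CAP(\mathcal C,\varepsilon)$. We write $\log$ for $\log_2$.

For a square matrix $A$, let $\tau(A)$ be its trace divided by its order. Functions of Hermitian matrices are applied to the eigenvalues. Thus $\tau|A|$ is the normalized trace norm.

Fix integers $k,r\ge1$. Index the standard basis of $\mathbb C^{2kr}$ as $e_{i,s,v}$, where $i\in[k]$, $s\in\{\pm1\}$ and $v\in[r]$. For $y\in\{\pm1\}^k$, let $\Pi_y$ be the orthogonal projection onto the span of the vectors $e_{i,y_i,v}$. For a list $x\in\mathcal Y^k$, write $t(x)=(t(x_1),\dots,t(x_k))$.

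**Definition 1:** *The space $\mathcal X_{k,r}$ consists of the measurable maps $h$ from $\mathcal Y^k$ to Hermitian matrices of order $2kr$ with eigenvalues in $[0,1]$. Its* trace distance *is the pseudo-metric*
$$d(h,h')=\mathbb E_{x\sim P^k}\ \tau|h(x)-h'(x)| .$$
*A concept $t$ is identified with the map $x\mapsto\Pi_{t(x)}$.*

The number $\tau|\Pi_y-\Pi_{y'}|$ is the fraction of coordinates in which $y$ and $y'$ differ. Hence $d(t,c)=d_P(t,c)$ for all concepts $t,c$. Neither the set $\mathcal X_{k,r}$ nor the identification depends on $P$.

The lists are a convenient way to treat all distributions together. To see this, let $P$ be uniform on a finite set, and let $\Pi_t$ project onto the span of the basis vectors $e_{z,t(z)}$, $z\in\mathcal Y$. Up to a permutation of the basis that does not depend on $t$,
$$\bigoplus_{x\in\mathcal Y^k}\Pi_{t(x)}=\Pi_t\otimes I. \tag{1}$$
After normalization, this is the state of one labeled example together with white noise. All our queries will be projections of half rank. For these, $d$ is the usual trace distance between the normalized states.

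**Definition 2:** *A* student *chooses $k$ and $r$, presents queries $h\in\mathcal X_{k,r}$, and finally outputs a concept. A teacher of* precision *$\gamma\le1/2$ answers each query with any number within $\gamma$ of $d(h,t)$. The student* learns $\mathcal C$ to accuracy $\varepsilon$ *if, for every $t\in\mathcal C$ and every such teacher, the output is within $\varepsilon$ of $t$. A randomized student must succeed with probability at least $2/3$, unless another probability is stated. A student is* metric-free *if it does not depend on $P$ and succeeds for every $P$.*

The teacher of [3] also announces success. We do without this signal.

**Definition 3:** *A* loss *is a continuous function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. It defines*
$$d_\psi(h,h')=\mathbb E_{x\sim P^k}\ \tau\,\psi(|h(x)-h'(x)|).$$
*Its* profile *is the even, $2\pi$-periodic function $\varphi(\theta)=\psi(|\sin(\theta/2)|)$. We write $\varphi_j=\frac1{2\pi}\int_0^{2\pi}\varphi(\theta)e^{-ij\theta}d\theta$.*

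Every $d_\psi$ agrees with $d_P$ on concepts. The loss $\psi(u)=u^p$ gives the $p$-th power of the Schatten $p$-distance. For this loss a classical beta integral gives
$$\varphi_j=\frac{(-1)^j\,\Gamma(p+1)}{2^p\,\Gamma(\frac p2+j+1)\,\Gamma(\frac p2-j+1)} .$$
By the reflection formula, $|\varphi_j|=\Theta(j^{-p-1})$ when $p>0$ is not an even integer. For the trace distance and $j\ge1$,
$$|\varphi_j|=\frac{2}{\pi(4j^2-1)}\ \ge\ \frac1{2\pi j^2}. \tag{2}$$

We shall use the following standard inequality.

**Lemma 1:** *Let $A,A'$ be Hermitian matrices of order $n$ with eigenvalues in $[-1,1]$, and let $f$ be Lipschitz. Then*
$$|\tau f(A)-\tau f(A')|\le\frac{\operatorname{rank}(A-A')}{n}\int_{-1}^1|f'|.$$

**Proof:** Let $n_A(u)$ count the eigenvalues of $A$ above $u$. Then $\operatorname{tr}f(A)=nf(-1)+\int_{-1}^1 f'(u)n_A(u)\,du$. By interlacing, $|n_A(u)-n_{A'}(u)|\le\operatorname{rank}(A-A')$. □

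## 3 A Representation of Functions by Distances

If $h$ is diagonal, then $\tau|\Pi_y-h|$ is an affine function of $y$. This is the reason that ordinary distance queries are statistical queries. A matrix of order four already behaves differently.

**Example 1:** Let $k=2$ and $r=1$. In a suitable orthonormal basis $f_1,\dots,f_4$, the reflection $2\Pi_y-I$ exchanges $f_1,f_2$ with sign $y_1$, and exchanges $f_3,f_4$ with sign $y_2$. Let $2h-I$ exchange $f_2$ with $f_3$ and $f_4$ with $f_1$. Then $2(\Pi_y-h)$ is the adjacency matrix of a signed 4-cycle. Its eigenvalues are $2,0,0,-2$ if $y_1=y_2$, and are all $\pm\sqrt2$ otherwise. The distance is $1/2$ in the first case and $1/\sqrt2$ in the second.

The distance in this example depends only on a product taken around a cycle. Our plan is to write every function as a short product of matrices.

**Definition 4:** *A* pattern *of length $T$ and width $w$ is a map $\iota:[T]\times[w]\to\{0,1,\dots,k\}$. For $z\in\{\pm1\}^k$, put $z_0=1$ and let $Q_j(z)$ be the diagonal matrix with entries $z_{\iota(j,v)}$, $v\in[w]$. A* program *for $G:\{\pm1\}^k\to\{\pm1\}$ with this pattern is a sequence of unitary matrices $W_1,\dots,W_T$ such that*
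$$W_TQ_T(z)\cdots W_1Q_1(z)=G(z)\,I\qquad\text{for all }z.$$

**Lemma 2 (after Potechin and Cook–Mertz):** *In each of the following cases there is one pattern with which every $G:\{\pm1\}^k\to\{\pm1\}$ has a program:*

1. *any length $T\ge4k$, with width $2^{2^k}$;*
2. *any length $T\ge6k^2$, with some width at most $(2k+2)^k$.*

**Proof:** Write $z_i=(-1)^{u_i}$ and $G(z)=(-1)^{g(u)}$. Suppose that $G(z)I$ is a product of constant unitaries and of at most $T$ factors $S^{u_i}$, where each $S$ is a unitary involution that does not depend on $G$.

Diagonalizing $S$ gives $S^{u_i}=VQV^*$, where $Q$ is diagonal with entries $1$ and $z_i$. Adjacent constant factors can be merged. The rightmost one can be moved to the left end, since the product is scalar. Identity factors bring the length up to $T$. It therefore suffices to find such a product.

(1) Take basis vectors $e_f$ indexed by all functions $f:\mathbb F_2^k\to\mathbb F_2$. Let $S_i$ translate the argument of $f$ by the $i$-th unit vector, and put $S_u=\prod_iS_i^{u_i}$. Define
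$$Ze_f=(-1)^{f(0)}e_f,\qquad Xe_f=e_{f+g}.$$
Then $S_uZS_ue_f=(-1)^{f(u)}e_f$, so $(XS_uZS_u)^2=(-1)^{g(u)}I$. This product has $4k$ variable factors.

(2) Let $\mathbb F$ be a field of characteristic two with $k+2\le|\mathbb F|\le2k+2$. Let $\tilde g$ be the multilinear extension of $g$ to $\mathbb F^k$, and let $L:\mathbb F\to\mathbb F_2$ be additive with $L(1)=1$.

Take basis vectors $e_\omega$, $\omega\in\mathbb F^k$. Let $S_i$ add the $i$-th unit vector to $\omega$, let $M_\lambda$ multiply $\omega$ by $\lambda\neq0$, and let $Ze_\omega=(-1)^{L(\tilde g(\omega))}e_\omega$. Then $M_\lambda^{-1}S_uZS_uM_\lambda$ multiplies $e_\omega$ by $(-1)^{L(\tilde g(\lambda\omega+u))}$.

The polynomial $\tilde g(\lambda\omega+u)$ has degree at most $|\mathbb F|-2$ in $\lambda$. Its sum over $\lambda\ne0$ is therefore its constant term $g(u)$. So the product of these matrices over $\lambda\ne0$ is $G(z)I$. It has $2k(|\mathbb F|-1)\le6k^2$ variable factors. □

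The next lemma turns a program into a subspace.

**Lemma 3:** *Let $\psi$ be a loss, $T\ge2$, and $0\le\kappa\le|\varphi_T|$. There is a number $a=a(\psi,T,\kappa)$ with the following property. Suppose that $G:\{\pm1\}^k\to\{\pm1\}$ satisfies $G(-y)=(-1)^TG(y)$, and that all its cyclic shifts have programs with a common pattern of length $T$ and width $w$. Then, for $r=Tw$, some projection $h$ of rank $kr$ on $\mathbb C^{2kr}$ satisfies*
$$\tau\,\psi(|\Pi_y-h|)=a+\kappa\,G(y)\qquad\text{for all }y\in\{\pm1\}^k.$$

**Proof:** Put $D_j(y)=y_1Q_j(y_1y)$. Every diagonal entry of $D_j(y)$ is one of the variables $y_1,\dots,y_k$. By the symmetry of $G$,
$$W_TD_T(y)\cdots W_1D_1(y)=y_1^TG(y_1y)I=G(y)I. \tag{3}$$

Take orthogonal copies $E_j^-$ and $E_j^+$ of $\mathbb C^w$, for $j$ modulo $T$, and put $E^\pm=\bigoplus_jE_j^\pm$. Fix a real number $\alpha$, to be chosen later. Let $W'_T=e^{i\alpha}W_T$ and $W_j'=W_j$ for $j<T$. Define two Hermitian involutions on $E^-\oplus E^+$:

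- $A_y$ maps $E_j^-$ to $E_j^+$, and $E_j^+$ to $E_j^-$, by the matrix $D_j(y)$.
- $B$ maps $E_j^+$ to $E_{j+1}^-$ by $W_j'$, and $E_{j+1}^-$ to $E_j^+$ by $(W_j')^*$.

Both have trace zero. So $\Pi'_y=(I+A_y)/2$ and $h'=(I+B)/2$ are projections of half rank.

We compute the spectrum of the unitary $U=BA_y$. It maps $E_j^-$ to $E_{j+1}^-$ by $W_j'D_j(y)$. By (3), the restriction of $U^T$ to $E^-$ is the scalar $e^{i\beta}$, where $\beta=\alpha$ if $G(y)=1$ and $\beta=\alpha+\pi$ otherwise. On $E^-$, the powers $U,\dots,U^{T-1}$ have trace zero. Hence each $T$-th root of $e^{i\beta}$ is an eigenvalue there with multiplicity $w$. Since $A_yUA_y=U^{-1}$, the eigenvalues on $E^+$ are the complex conjugates.

Now
$$(\Pi_y'-h')^2=\tfrac14(A_y-B)^2=\tfrac14(2I-U-U^*).$$
An eigenvalue $e^{i\theta}$ of $U$ thus gives the eigenvalue $|\sin(\theta/2)|$ of $|\Pi'_y-h'|$. Therefore $\tau\psi(|\Pi_y'-h'|)=\mu(\beta)$, where
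$$\mu(\beta)=\frac1T\sum_{l=0}^{T-1}\varphi\Big(\frac{\beta+2\pi l}{T}\Big).$$

The function $\mu$ is continuous and $2\pi$-periodic. A change of variables shows that its first Fourier coefficient is $\varphi_T$. The same holds for
$$\Delta(\alpha)=\tfrac12\big(\mu(\alpha)-\mu(\alpha+\pi)\big),$$
so $\max|\Delta|\ge|\varphi_T|$. Since $\Delta(\alpha+\pi)=-\Delta(\alpha)$, we can choose $\alpha$ with $\Delta(\alpha)=\kappa$. With $a=\frac12(\mu(\alpha)+\mu(\alpha+\pi))$ we get $\mu(\beta)=a+\kappa G(y)$.

It remains to bring $\Pi'_y$ into the required form. The matrix $A_y$ consists of $Tw$ blocks $y_i\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. A fixed change of basis turns each block into $\operatorname{diag}(y_i,-y_i)$. The matrix $2\Pi_y-I$ consists of such blocks too, with exactly $r$ of them for each $i$.

To equalize the counts, for each cyclic shift $\sigma$ of the coordinates apply the construction to the function $G\circ\sigma^{-1}$ and the input $\sigma(y)$. Each of the $k$ copies gives the value $a+\kappa G(y)$. In their direct sum every variable occurs in exactly $Tw$ blocks. □

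**Theorem 1:** *For all $k,M\ge1$ there are $r$ and $a$ with the following property. For every function $G:\{\pm1\}^k\to\{-1,-1+\frac2M,\dots,1\}$, some projection $h$ of rank $kr$ on $\mathbb C^{2kr}$ satisfies*
$$\tau|\Pi_y-h|=a+\frac{G(y)}{320\,k^2}\qquad\text{for all }y\in\{\pm1\}^k.$$
*If $320k^2$ is replaced by $620k^4$, one can also ensure that $\log r=O(k\log2k+\log M)$.*

**Proof:** Under direct sums the parameters $r$ add, and the distances are averaged with weights proportional to them. By repeating summands we can obtain equal weights.

Suppose first that $G$ takes the values $\pm1$. The functions $G^\pm(y)=G(\pm y_1y)$ are even, and
$$\tfrac12G=\tfrac14\big(G^++G^-+y_1G^+-y_1G^-\big).$$
Apply Lemma 3 to the two even terms with $T=4k$, and to the two odd terms with $T=4k+1$. By (2), we may take $\kappa=1/(160k^2)$ in all four cases. Averaging the four projections by a direct sum gives the result.

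A general $G$ is the average of $M$ functions with values $\pm1$, so one more direct sum completes the proof. For the last assertion use the second part of Lemma 2, with $T\in\{6k^2,6k^2+1\}$ and $\kappa=1/(310k^4)$. □

**Corollary 1:** *Let $G(x,y)$ be a measurable function on $\mathcal Y^k\times\{\pm1\}^k$, with values as in Theorem 1. There is a query $h\in\mathcal X_{k,r}$ such that, for every $P$ and every concept $t$,*
$$d(h,t)=a+\frac{\mathbb E_{x\sim P^k}\,G(x,t(x))}{320\,k^2}.$$

**Proof:** Fix a projection for each of the finitely many functions in Theorem 1. Let $h(x)$ be the one for $G(x,\cdot)$. □

### 3.1 Optimality of the Scale

The triangle inequality allows a distance function to differ by $1/k$ at neighboring vertices of the cube. For the trace distance, the second factor of $k$ in Theorem 1 is also necessary.

**Theorem 2:** *Let $r$ be arbitrary and let $h$ be Hermitian with eigenvalues in $[0,1]$. If $\tau|\Pi_y-h|=a+\kappa\,y_1y_2\cdots y_k$ for all $y$, then $|\kappa|=O(1/k^2)$, with an absolute constant.*

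**Proof:** Assume that $k\ge3$. Jackson's theorem in $L_1$ [11] gives an even trigonometric polynomial of degree at most $k-2$ at $L_1$-distance $O(1/k)$ from $\operatorname{sign}(\cos\theta)$. Substitute $u=\cos\theta$ and take an antiderivative. This gives a polynomial $q$ of degree less than $k$ such that $f(u)=|u|-q(u)$ satisfies $\int_{-1}^1|f'|=O(1/k)$.

The matrix $\Pi_y$ is affine in $y$. So $\tau q(\Pi_y-h)$ has degree less than $k$ in $y$, and is orthogonal to $y_1\cdots y_k$. For uniformly distributed $y$ we get
$$\kappa=\mathbb E\big[y_1\cdots y_k\ \tau f(\Pi_y-h)\big].$$
Pair the vertices that differ only in $y_1$. The two matrices in a pair differ in rank $2r$, and their order is $2kr$. Lemma 1 gives $|\kappa|\le\frac1{2k}\int|f'|=O(1/k^2)$. □

## 4 The Number of Queries and Their Precision

For a concept $c$, let $\hat d(c)$ be the fraction of indices $i$ with $c(x_i)\ne y_i$. When $x\sim P^k$ and $y=t(x)$, Hoeffding's inequality states that
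$$\Pr\big[\,|\hat d(c)-d_P(c,t)|>\eta\,\big]\le2e^{-2k\eta^2}. \tag{4}$$
For a finite set $S$ of concepts, write $d_P(S,t)=\min_{c\in S}d_P(c,t)$.

**Theorem 3:** *Let $\mathcal C$ consist of $N\ge2$ concepts and let $0<\varepsilon<1$. Put $\ell=\lceil\log N\rceil$ and $k=\lceil2\ell^2\ln(8N)/\varepsilon^2\rceil$. There is a deterministic metric-free student that asks at most $\ell$ queries of precision $1/(1280k^2)$ and, for every concept $t$, outputs $c\in\mathcal C$ with*
$$d_P(c,t)\le d_P(\mathcal C,t)+\varepsilon .$$

**Proof:** Put $\eta=\varepsilon/\ell$. By (4), with probability at least $3/4$ all the numbers $\hat d(c)$, $c\in\mathcal C$, are within $\eta/2$ of their means.

The student keeps a set of candidates, initially $\mathcal C$, and splits it as evenly as possible into $S_+$ and $S_-$. Let $G(x,y)=1$ if $\min_{S_+}\hat d\le\min_{S_-}\hat d$, and $G(x,y)=-1$ otherwise. By Corollary 1, one query gives $\mathbb EG$ within $1/4$. The student keeps $S_+$ if the estimate is positive, and $S_-$ otherwise.

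If $d_P(S_+,t)<d_P(S_-,t)-\eta$, then $\mathbb EG\ge1/2$ and $S_+$ is kept. The symmetric statement holds for $S_-$. So each query increases the distance from $t$ to the candidates by at most $\eta$. After at most $\ell$ queries one candidate is left. □

A randomized student can dispense with adaptivity, and can extract many bits from each answer.

**Theorem 4:** *Let $\mathcal C$ consist of $N\ge2$ concepts, let $0<\varepsilon,\delta<1$, and let $b\ge2$ be an integer. Put*
$$k=\Big\lceil\frac{8\ln(16Nb)\,\ln^2(2N/\delta)}{\varepsilon^2\delta^2}\Big\rceil .$$
*There is a randomized metric-free student that asks $\lceil\log_bN\rceil$ non-adaptive queries of precision $1/(1280\,b\,k^2)$, and meets the guarantee of Theorem 3 with probability at least $1-\delta$.*

**Proof:** Put $\eta=\varepsilon/\ln(2N/\delta)$. The student draws independent exponential variables $\xi_c$ of mean one, for $c\in\mathcal C$. Let $c^*$ minimize the *score* $d_P(c,t)-\eta\xi_c$. With probability at least $1-\delta/2$, all the shifts $\eta\xi_c$ are at most $\varepsilon$. In that case $d_P(c^*,t)\le d_P(\mathcal C,t)+\varepsilon$.

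Next we show that $c^*$ usually wins by a margin. Fix $c$ and condition on the other shifts. Then $c$ wins when $\xi_c$ exceeds some real number $u$, and it wins by more than $\eta\delta/2$ when $\xi_c>u+\delta/2$. The probability of the second event is at least $e^{-\delta/2}$ times that of the first. Summing over $c$, the margin exceeds $\eta\delta/2$ with probability at least $1-\delta/2$.

Fix shifts with both properties. Let $\hat c(x,y)$ minimize $\hat d(c)-\eta\xi_c$, with ties broken in a fixed order. By (4), except with probability $1/(8b)$ over $x$, all the numbers $\hat d(c)$ are within $\eta\delta/4$ of their means. In that case $\hat c=c^*$.

Number the concepts from $0$ to $N-1$ in base $b$. For each digit position, the student asks the query of Corollary 1 for
$$G(x,y)=-1+\frac{2\cdot(\text{that digit of }\hat c(x,y))}{b-1}.$$
The mean of $G$ is within $1/(4b)$ of the value that corresponds to $c^*$. The answer determines this mean within a further $1/(4b)$. The possible values of $G$ are more than $2/b$ apart, so rounding recovers the digit of $c^*$. □

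By the last assertion of Theorem 1, both students can use matrices of order $2^{\operatorname{poly}(k)}$, at a polynomial cost in precision.

The matching lower bound is the counting argument of [3]. It uses only the fact that distances lie in $[0,1]$.

**Lemma 4:** *There is a teacher of precision $\gamma$ against which a student with $\ell$ queries has at most $\gamma^{-\ell}$ possible outputs for each outcome of its coins.*

**Proof:** The teacher rounds each distance to one of $\lceil1/(2\gamma)\rceil\le1/\gamma$ fixed values. □

**Corollary 2:** *There is an absolute constant $K$ with the following property. Let $\mathcal C$ be any class and $P$ any distribution. Let $0<\varepsilon<1$, suppose that $m=\log CAP(\mathcal C,\varepsilon/2)$ is finite and positive, and let $\gamma\le(\varepsilon/(2m))^K$. Then the least number $\ell$ of queries of precision $\gamma$ with which a randomized student learns $\mathcal C$ to accuracy $\varepsilon$ satisfies*
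$$\frac{\log CAP(\mathcal C,2\varepsilon)-1}{\log(1/\gamma)}\ \le\ \ell\ \le\ \left\lceil\frac{2\log CAP(\mathcal C,\varepsilon/2)}{\log(1/\gamma)}\right\rceil .$$

**Proof:** For the upper bound, apply Theorem 4 to a smallest $\varepsilon/2$-approximation, with excess error $\varepsilon/2$, $\delta=1/3$ and $b=\lceil\gamma^{-1/2}\rceil$. Here $k=O(m^2(m+\log(1/\gamma))/\varepsilon^2)$. If $K$ is large enough, then $1280\,b\,k^2\le1/\gamma$.

For the lower bound, take a maximal subset of $\mathcal C$ whose pairwise distances exceed $2\varepsilon$. It has at least $CAP(\mathcal C,2\varepsilon)$ members. Against the teacher of Lemma 4, some outcome of the coins succeeds on at least two thirds of them. These targets require distinct outputs. □

We turn to the precision. The next lemma shows that a loss which is close to a polynomial of low degree leaves some class hard.

**Lemma 5:** *Let $n,J\ge1$. Suppose that a polynomial $q$ of degree at most $J$ satisfies $|\psi(|u|)-q(u)|\le\gamma/2$ on $[-1,1]$. There is a class of at most $2^{2Jn}$ concepts, under the uniform distribution on $2^n$ points, such that every randomized student that learns it to accuracy $1/4$ from $\ell$ values of $d_\psi$ of precision $\gamma$ has*
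$$\ell+1\ge\frac{\gamma^22^n}{24J^2}.$$

**Proof:** Let $\mathcal Y=\mathbb F_{2^n}$. The class consists of the functions $t(z)=(-1)^{\operatorname{Tr}f(z)}$, where $f$ is a polynomial of degree less than $2J$ and $\operatorname{Tr}$ is the field trace. For uniformly random $f$, the values of $t$ are uniform and $2J$-wise independent.

Fix a query $h$ and put
$$\Phi_h(t)=\mathbb E_x\,\tau\,q(\Pi_{t(x)}-h(x)).$$
This is a polynomial of degree at most $J$ in the values of $t$, and it is within $\gamma/2$ of $d_\psi(h,t)$. Its mean and variance are the same as for a completely random $t$.

On $[-1,1]$ we have $|q|\le2$, and $q$ has at most $J$ intervals of monotonicity. Hence $\int_{-1}^1|q'|\le4J$. Changing $t$ at one point changes $\Pi_{t(x)}$ by a matrix whose expected rank is a $2^{-n}$ fraction of its order. By Lemma 1, it changes $\Phi_h$ by at most $4J2^{-n}$. The Efron–Stein inequality now gives $\operatorname{Var}\Phi_h\le4J^22^{-n}$.

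By Chebyshev's inequality, the number $\mathbb E_t\Phi_h(t)$ is a legal answer except with probability $16J^2/(\gamma^22^n)$. Let the teacher give this answer whenever it is legal.

Fix the student's coins. The answers $\mathbb E_t\Phi_h(t)$ determine one sequence of queries and one output $c$. By pairwise independence, $d_P(c,t)\le1/4$ has probability at most $4\cdot2^{-n}$. The probability of success is therefore at most $(\ell+1)\cdot16J^2/(\gamma^22^n)$, and it must be at least $2/3$. □

Suitable polynomials come from the profile. If $u=\sin(\theta/2)$, then $\cos j\theta$ is a polynomial of degree $2j$ in $u$. Truncating the Fourier series of $\varphi$ gives, for even $J$, a polynomial $q$ of degree at most $J$ with
$$|\psi(|u|)-q(u)|\le2\sum_{j>J/2}|\varphi_j|\qquad(-1\le u\le1). \tag{5}$$

**Corollary 3:** *For all $m$ and $\gamma$, some class of at most $2^m$ concepts needs at least $\gamma^42^{\gamma m/8}/768-1$ trace distances of precision $\gamma$ to be learned to accuracy $1/4$.*

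**Proof:** Take $J=2\lceil1/\gamma\rceil\le4/\gamma$. By (2), the right side of (5) equals $2/(\pi(J+1))$, which is at most $\gamma/2$. Apply Lemma 5 with $n=\lfloor m/(2J)\rfloor\ge\gamma m/8-1$. If $n=0$ there is nothing to prove. □

Thus a student that handles all classes of size $2^m$ with polynomially many queries needs $\gamma=O((\log m)/m)$.

### 4.1 A Characterization of Universal Losses

**Definition 5:** *A loss $\psi$ is* universal *if there is a constant $K$ such that the following holds for infinitely many $m$. Under every distribution, every class of at most $2^m$ concepts can be learned to accuracy $1/m$ by a randomized student, from $m^K$ values of $d_\psi$ of precision $m^{-K}$.*

**Theorem 5:** *A loss is universal if and only if its profile is not infinitely differentiable. In particular, the loss $u^p$ is universal if and only if $p$ is not an even integer, and in that case the condition of Definition 5 holds for all large $m$.*

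**Proof:** Suppose that $\varphi$ is infinitely differentiable. Its Fourier coefficients then decay faster than every power. Fix $K$, and take $\gamma=m^{-K}$, $J=2\lceil\sqrt m\,\rceil$ and $n=\lfloor m/(2J)\rfloor$. For all large $m$, the right side of (5) is at most $\gamma/2$. Lemma 5 shows that $2^{\Omega(\sqrt m)}$ queries are needed.

Suppose now that $\varphi$ is not infinitely differentiable. Since $\varphi$ is continuous, there is a constant $L$ such that $|\varphi_T|\ge T^{-L}$ for infinitely many $T$. Take a large such $T$ and put $m=\lfloor T^{1/6}\rfloor$. At this length, Lemma 3 represents functions of only one parity. We adapt the student of Theorem 4 to that restriction.

Take $\varepsilon=1/m$, $\delta=1/3$ and $b=2$, and increase $k$ by one if necessary to make it odd. Then $k=O(m^5)$, so $4k\le T$ for large $T$. In the scores, replace $d_P$ by $\min(d_P,1-d_P)$ and $\hat d$ by $\min(\hat d,1-\hat d)$. This does not increase the deviations in (4), so the proof of Theorem 4 still applies. With probability at least $2/3$ over the shifts, we obtain a concept $c^*$ and a sign $s^*$ with $d_P(s^*c^*,t)\le1/m$.

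The rule $\hat c(x,y)$ is now even in $y$. The rule
$$\hat s(x,y)=\operatorname{sign}\sum_i\hat c(x_i)\,y_i$$
is odd in $y$. With probability at least $15/16$ over $x$, both $\hat c=c^*$ and $\hat s=s^*$. Write the binary digits of $\hat c$ as signs, and use Lemma 3 with $\kappa=|\varphi_T|$.

- If $T$ is even, the student asks for the mean of each digit, and so finds $c^*$. The query $c^*$ then reveals $s^*$.
- If $T$ is odd, the student asks for the mean of $\hat s$, and for the mean of its product with each digit. This reveals $s^*$ and $c^*$.

In both cases $m+1$ queries of precision $|\varphi_T|/4$ suffice, and this precision is at least $(m+1)^{-6L}/4$.

Finally, the profile of $u^p$ is a trigonometric polynomial when $p$ is an even integer. For every other $p>0$ we have $|\varphi_T|=\Theta(T^{-p-1})$, so all large $T$ can be used. □

For an even integer $p$, Lemma 5 with $J=p$ gives an exponential lower bound. On the other side is the loss $1-\sqrt{1-u^2}$, whose profile is $1-|\cos(\theta/2)|$. For projections of half rank it gives one minus the fidelity of the normalized states. The fidelity is therefore universal.

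## 5 Consequences for PAC Learnability

We can now make the equivalence of [3] between distances and examples quantitative. We use the following bound from [4].

**Theorem 6 (Benedek–Itai):** *Suppose that $\mathcal C$ can be PAC-learned under $P$ from $s$ examples, to accuracy $\varepsilon$ with probability at least $1-\delta$. Then every subset of $\mathcal C$ whose pairwise distances exceed $2\varepsilon$ has at most $2^s/(1-\delta)$ members.*

**Theorem 7:** *Suppose that $\mathcal C$ can be PAC-learned under $P$ from $s\ge1$ examples, to accuracy $\varepsilon/4$ with probability at least $1/2$. Then a deterministic student learns $\mathcal C$ to accuracy $\varepsilon$ from at most $s+1$ trace distances of precision $\Omega(\varepsilon^4/s^6)$.*

**Proof:** A maximal subset of $\mathcal C$ with pairwise distances above $\varepsilon/2$ is an $\varepsilon/2$-approximation. By Theorem 6 it has at most $2^{s+1}$ members. Apply Theorem 3 to it, with excess error $\varepsilon/2$. □

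Conversely, $k$ labeled examples give the unbiased estimate $\tau|\Pi_{t(x)}-h(x)|\in[0,1]$ of $d(h,t)$. With fresh examples for each query, the teacher of Theorem 7 can therefore be simulated from $\operatorname{poly}(s/\varepsilon)$ examples.

### 5.1 Answers of One Bit

In the Interactive PAC model of [3], the teacher answers a hypothesis with one random bit whose mean is the distance to the target. With sets as hypotheses, the number of rounds may be exponential in the number of examples that a PAC learner needs.

**Corollary 4:** *With hypotheses from $\mathcal X_{k,r}$, the class of Theorem 7 can be learned to accuracy $\varepsilon$, with probability $1-\delta$, from $\operatorname{poly}(s/\varepsilon)\log(2/\delta)$ such bits.*

**Proof:** Let $\gamma$ be the precision in Theorem 7. Repeat each query $\lceil\ln(2(s+1)/\delta)/(2\gamma^2)\rceil$ times and average the answers. The bits are fresh, so Hoeffding's inequality applies to each query conditionally on the past. □

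### 5.2 Unknown Distributions

Theorems 3 and 4 are already metric-free, but an $\varepsilon$-approximation of a large class depends on $P$. The right replacement is a notion of Beimel, Nissim and Stemmer [2].

**Definition 6:** *$REP(\mathcal C,\varepsilon,\delta)$ is the least integer $m\ge1$ for which there is a random set $S$ of at most $2^m$ concepts such that, for every $P$ and every $t\in\mathcal C$,*
$$\Pr[\,d_P(S,t)\le\varepsilon\,]\ge1-\delta .$$

**Theorem 8:** *Let $\mathcal C$ be any class and let $0<\varepsilon,\delta<1$.*

1. *If a metric-free student learns $\mathcal C$ to accuracy $\varepsilon$ with probability $1-\delta$, using $\ell\ge1$ queries of precision $\gamma$, then $REP(\mathcal C,\varepsilon,\delta)\le\lceil\ell\log(1/\gamma)\rceil$.*
2. *If $m=REP(\mathcal C,\varepsilon/2,\delta/2)$ is finite, then such a student exists with $\ell=\lceil2m/\log(1/\gamma)\rceil$, for every $\gamma\le(\varepsilon\delta/(2m))^K$. Here $K$ is an absolute constant.*

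**Proof:** For the first part, draw the student's coins and let $S$ be its set of possible outputs in Lemma 4. This set depends on neither $P$ nor $t$.

For the second part, draw $S$ and apply Theorem 4 to it, with parameters $\varepsilon/2$, $\delta/2$ and $b=\lceil\gamma^{-1/2}\rceil$. The precision is checked as in Corollary 2. □

It is shown in [2] that on finite domains, for fixed $\varepsilon,\delta\le1/4$ and a fixed privacy parameter, $REP$ is within constant factors of the sample complexity of PAC learning with pure differential privacy. By Theorem 8, this is also, within constant factors, the least total number of bits $\ell\log(1/\gamma)$ that a metric-free student must be told about its distances.

### 5.3 Efficient Students

We end with two cases in which the queries are easy to construct. In both, $P$ is uniform on $\mathbb F_2^n$. Both classes need superpolynomially many statistical queries of inverse polynomial tolerance [5].

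**Example 2 (parities):** Signed products of coordinates have programs with a common pattern of length $2k$ and width $2$. Indeed, let $Z=\operatorname{diag}(1,-1)$. The product $Z^{u_i}VZ^{u_i}V$ equals $I$ if $V=I$, and equals $(-1)^{u_i}I$ if $V$ exchanges the two basis vectors. For these functions, the proof of Theorem 1 gives explicit matrices of order $O(k^3)$.

Take $k=n+2$. With probability at least $3/4$, the points $x_1,\dots,x_k$ span $\mathbb F_2^n$. Gaussian elimination then finds a set $S$ of indices for which $\sum_{i\in S}x_i$ is the $j$-th unit vector. If the points do not span, put $S=\emptyset$. The mean of $\prod_{i\in S}y_i$ has absolute value at least $1/2$, and its sign gives the $j$-th coefficient of the target. So parities are learned exactly from $n$ non-adaptive trace distances of precision $\Omega(1/n^2)$.

**Example 3 (DNF formulas):** Here we allow any projection on the space in (1) as a query. Its blocks may then be indexed by dependent pairs $(x_1,x_2)$, provided that each point is uniform. Take $x_1=(v,z)$ and $x_2=(v',z)$, with independent uniform $v,v'\in\mathbb F_2^j$ and $z\in\mathbb F_2^{n-j}$. For $\alpha\in\mathbb F_2^j$, the Fourier coefficients of $t$ satisfy
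$$\sum_{\beta\in\mathbb F_2^{n-j}}\hat t(\alpha,\beta)^2=\mathbb E\big[(-1)^{\alpha\cdot(v+v')}\,t(x_1)\,t(x_2)\big].$$
By Theorem 1 with $k=2$, one query with blocks of constant order gives this sum within $O(\gamma)$. An ordinary distance to a parity function gives a single coefficient within $2\gamma$.

These are the only quantities needed by the algorithm of Kushilevitz and Mansour [18]. In time $\operatorname{poly}(n/\theta)$, with $\gamma=\Theta(\theta^2)$, it finds a sparse vector within $\theta$ of $\hat t$ in every coordinate. Feldman [15] showed that if $t$ is a DNF formula with $s$ terms, then such a vector, for a suitable $\theta=1/\operatorname{poly}(s/\varepsilon)$, yields a hypothesis of error at most $\varepsilon$ in randomized time $\operatorname{poly}(n,s,1/\varepsilon)$. Hence DNF formulas can be learned in polynomial time, under the uniform distribution, from trace distances alone.

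## References

[1] Arunachalam S., A. B. Grilo, and H. Yuen, "Quantum Statistical Query Learning", arXiv:2002.08240, 2020.

[2] Beimel A., K. Nissim, and U. Stemmer, "Characterizing the Sample Complexity of Pure Private Learners", *JMLR*, 20, 2019.

[3] Ben-David S., A. Itai, and E. Kushilevitz, "Learning by Distances", *Information and Computation*, 117, 1995. Early version in *Proc. of 3rd COLT*, 1990.

[4] Benedek G. M., and A. Itai, "Learnability with Respect to Fixed Distributions", *Theoretical Computer Science*, 86, 1991.

[5] Blum A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis", *Proc. of STOC*, 1994.

[6] Blum A., A. Kalai, and H. Wasserman, "Noise-Tolerant Learning, the Parity Problem, and the Statistical Query Model", *JACM*, 50, 2003.

[7] Bshouty N. H., and V. Feldman, "On Using Extended Statistical Queries to Avoid Membership Queries", *JMLR*, 2, 2002.

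[8] Bun M., M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability Is Stable: Connections between Replicability, Privacy, and Adaptive Generalization", *Proc. of STOC*, 2023.

[9] Cade C., and A. Montanaro, "The Quantum Complexity of Computing Schatten $p$-Norms", *Proc. of TQC*, 2018.

[10] Cook J., and I. Mertz, "Tree Evaluation Is in Space $O(\log n\cdot\log\log n)$", *Proc. of STOC*, 2024.

[11] DeVore R. A., and G. G. Lorentz, *Constructive Approximation*, Springer-Verlag, 1993.

[12] Feldman V., "Evolvability from Learning Algorithms", *Proc. of STOC*, 2008.

[13] Feldman V., "Robustness of Evolvability", *Proc. of COLT*, 2009.

[14] Feldman V., "Distribution-Independent Evolvability of Linear Threshold Functions", *Proc. of COLT*, 2011.

[15] Feldman V., "Learning DNF Expressions from Fourier Spectrum", *Proc. of COLT*, 2012.

[16] Feldman V., and B. Ghazi, "On the Power of Learning from $k$-Wise Queries", *Proc. of ITCS*, 2017.

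[17] Kearns M., "Efficient Noise-Tolerant Learning from Statistical Queries", *JACM*, 45, 1998.

[18] Kushilevitz E., and Y. Mansour, "Learning Decision Trees Using the Fourier Spectrum", *SIAM Journal on Computing*, 22, 1993.

[19] Li Y., and D. P. Woodruff, "On Approximating Functions of the Singular Values in a Stream", *Proc. of STOC*, 2016.

[20] Miller G. L., R. Peng, and S. C. Xu, "Parallel Graph Decompositions Using Random Shifts", *Proc. of SPAA*, 2013.

[21] Nietner A., "Unifying (Quantum) Statistical and Parametrized (Quantum) Algorithms", arXiv:2310.17716, 2023.

[22] Potechin A., "A Note on Amortized Branching Program Complexity", *Proc. of CCC*, 2017.

[23] de la Salle M., "Complete Isometries between Subspaces of Noncommutative $L_p$-Spaces", *Journal of Operator Theory*, 64, 2010.

[24] Szörényi B., "Characterizing Statistical Query Learning: Simplified Notions and Proofs", *Proc. of ALT*, 2009.
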